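# A SHORT PROOF OF ZANNI'S ERROR ESTIMATE FOR THE PROJECTION METHOD ON AFFINE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

This note deals with the variational inequality $h\in\mathscr K$, $\langle Jh+b,f-h\rangle\ge0$, $\forall f\in\mathscr K$, where $\mathscr K\subseteq\mathbb R^n$ is nonempty, closed and convex and the symmetric part $J_s$ of $J$ is positive definite. L. Zanni (1994) proved a linear error estimate for Dafermos' projection method with the matrix $J_s$ and a particular step length, and bounded its rate in terms of the asymmetry and conditioning of $J$. We derive both assertions from one instance of Pythagoras' theorem, without a transformed problem or any earlier convergence result. The same computation lowers the bound on the rate and, from the first iterate on, the constant in the estimate. Two-dimensional examples attain the lowered bounds, the second of them at the first iterate.

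## 1. Introduction.

Let $\mathscr K\subseteq\mathbb R^n$ be nonempty, closed and convex, let $b\in\mathbb R^n$, and let $J=J_s+J_a$ be a real $n\times n$ matrix, split into its symmetric and skew-symmetric parts. Throughout, $J_s$ is positive definite. The problem

$$h\in\mathscr K,\qquad \langle Jh+b,f-h\rangle\ge0,\qquad\forall f\in\mathscr K,\tag{1.1}$$

then has exactly one solution [7] (see also Remark 2.1). Applications and algorithms are surveyed in [4].

The projection method of Dafermos [3] depends on a symmetric positive definite matrix $G$ and a number $\rho>0$. Starting from $f^0\in\mathscr K$, it defines $f^{k+1}$ by

$$f^{k+1}\in\mathscr K,\qquad\langle\rho(Jf^k+b)+G(f^{k+1}-f^k),f-f^{k+1}\rangle\ge0,\qquad\forall f\in\mathscr K.\tag{1.2}$$

This is the optimality condition for minimizing a strictly convex quadratic function over $\mathscr K$, so $f^{k+1}$ exists and is unique.

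The rate guaranteed in [3] is poor when $J_s$ is ill conditioned [11]. Zanni [12] therefore proposed the parameters

$$G=J_s,\qquad\rho=\|B\|^{-2},\qquad\text{where } B=L^{-1}JL^{-t}\tag{1.3}$$

and $J_s=LL^t$ is the Cholesky factorization. Here $\|\cdot\|$ is the Euclidean norm or the associated matrix norm. His main result, [12, Theorem 2.3], is restated below as Theorem 2.2. His proof carries (1.1) to the set $L^t\mathscr K$, quotes Dafermos' convergence theorem there, identifies the two sequences of iterates by induction, and estimates $\|B\|$ separately.

The shortest alternative that we know in the literature is the contraction argument going back to Lions and Stampacchia [7], taken in the inner product defined by $J_s$. Recent accounts are [5, Section 2] and [6, Section 2.1]. To reach Zanni's theorem it has to

(i) rewrite (1.1) and (1.2) by means of a projection, and show that this projection is nonexpansive;

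(ii) expand the squared norm of the unprojected step, and bound its terms by strong monotonicity and Lipschitz continuity;

(iii) apply the a priori estimate of the contraction principle;

(iv) bound $\|B\|$ by an independent computation.

In Section 2 we observe that (ii) and (iv) can both be replaced by the identity $\|tI+S\|^2=t^2+\|S\|^2$ for a skew-symmetric matrix $S$. What remains is to add (1.1) to (1.2) and to use the Cauchy-Schwarz and triangle inequalities once each. The classical argument is already brief, so the saving over it is smaller than the saving over [12]. One equality does the work of two separate estimates, and it also gives better constants than those of [12] (Theorem 2.3).

The ingredients are not new. Adding two variational inequalities and applying Cauchy-Schwarz is the usual device of [3] and [9], and it also underlies (i). The reduction of a matrix to the form $I+S$ was used for linear systems by Concus and Golub [2] and by Widlund [10]. The closest work is that of Chen and Rockafellar [1], where a rate for affine problems is expressed through the preconditioned skew-symmetric part within a general theory of splitting methods. We claim no novelty for the value of the rate. The triangle inequality replaces a geometric series as in Palais [8].

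Section 3 evaluates the bounds on Dafermos' example and gives cases of equality.

## 2. On the error estimate for Dafermos' projection method.

Let $K(J_s)=\|J_s\|\|J_s^{-1}\|$ and $d_{J,J_s}=\|J_a\|/\|J_s\|$, as in [12], and put

$$S=L^{-1}J_aL^{-t},\qquad\sigma=\|S\|,\qquad\beta=\|B\|,\qquad\delta=K(J_s)\,d_{J,J_s}.$$

The matrix $S$ is skew-symmetric and $B=I+S$. Recall that $\|L\|^2=\|J_s\|$ and $\|L^{-1}\|^2=\|J_s^{-1}\|$.

**Theorem 2.1.** *If $J_s$ is positive definite, then $\sigma\le\delta$ and*

$$\|tI+S\|^2=t^2+\sigma^2,\qquad\forall t\in\mathbb R.\tag{2.1}$$

*Proof.* We have $\sigma\le\|L^{-1}\|^2\|J_a\|=\delta$. Since $\langle Sx,x\rangle=0$, Pythagoras' theorem gives $\|tx+Sx\|^2=t^2+\|Sx\|^2$ for every unit vector $x$. Taking the maximum over $x$ yields (2.1). □

We can now prove Zanni's theorem. The symmetric case $J_a=0$ is allowed, with the convention $0^0=1$.

**Theorem 2.2.** *Let $\mathscr K$ be nonempty, closed and convex, let $J_s$ be positive definite, and let $h$ solve* (1.1). *For every $f^0\in\mathscr K$, the iterates* (1.2) *with the parameters* (1.3) *satisfy*

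$$\|f^k-h\|\le\frac{\lambda^k}{1-\lambda}K(J_s)^{\frac12}\|f^1-f^0\|,\qquad k\ge0,\tag{2.2}$$

*where*

$$\lambda=\left(1-\frac1{\|B\|^2}\right)^{\frac12}\le\left(1-\frac1{(1+K(J_s)d_{J,J_s})^2}\right)^{\frac12}.\tag{2.3}$$

*Proof.* By (2.1) with $t=1$, we have $\beta^2=1+\sigma^2\le(1+\delta)^2$. This proves (2.3) and shows that $\lambda=\sigma/\beta<1$.

Take $f=h$ in (1.2), multiply by $\beta^2=1/\rho$, and add (1.1) with $f=f^{k+1}$. The vector $b$ cancels, leaving

$$\langle J(f^k-h)+\beta^2J_s(f^{k+1}-f^k),\,f^{k+1}-h\rangle\le0.$$

Write $e^k=L^t(f^k-h)$. Since $J=L(I+S)L^t$ and $J_s=LL^t$, the left side equals $\langle(I+S)e^k+\beta^2(e^{k+1}-e^k),e^{k+1}\rangle$. As $\beta^2-1=\sigma^2$, we obtain

$$\beta^2\|e^{k+1}\|^2\le\langle(\sigma^2I-S)e^k,e^{k+1}\rangle.\tag{2.4}$$

By (2.1) with $t=-\sigma^2$, we have $\|\sigma^2I-S\|=\sigma\beta$. The Cauchy-Schwarz inequality therefore gives

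$$\|e^{k+1}\|\le\lambda\|e^k\|.\tag{2.5}$$

In particular $(1-\lambda)\|e^0\|\le\|e^0\|-\|e^1\|\le\|e^1-e^0\|$, and hence

$$\|f^k-h\|\le\|L^{-t}\|\,\lambda^k\|e^0\|\le\frac{\lambda^k}{1-\lambda}\|L^{-t}\|\|L^t\|\,\|f^1-f^0\|.$$

This is (2.2), because $\|L^{-t}\|\|L^t\|=K(J_s)^{\frac12}$. □

The proof of Zanni's theorem is complete, and nothing below is needed for it.

**Remark 2.1.** As in [12], the existence of $h$ belongs to the setting of the theorem, but it can also be recovered from the computation above. Let $Tf$ be the iterate that follows $f\in\mathscr K$. The solutions of (1.1) are exactly the fixed points of $T$. For $f,g\in\mathscr K$, test the inequality defining $Tf$ at $Tg$, test the one defining $Tg$ at $Tf$, and add. This gives (2.4), and so (2.5), with $L^t(f-g)$ and $L^t(Tf-Tg)$ in place of $e^k$ and $e^{k+1}$. Thus $T$ is a contraction of the closed set $\mathscr K$ in the norm $\|L^t\cdot\|$, and it has exactly one fixed point by Banach's theorem.

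The orthogonality of $x$ and $Sx$ also improves both (2.2) and (2.3).

**Theorem 2.3.** *Under the hypotheses of Theorem 2.2,*

$$\lambda\le\frac{\delta}{\sqrt{1+\delta^2}}\tag{2.6}$$

*and*

$$\|f^k-h\|\le\frac{\lambda^k}{1-\lambda^2}K(J_s)^{\frac12}\|f^1-f^0\|,\qquad k\ge1.\tag{2.7}$$

*Proof.* Inequality (2.6) follows from $\lambda=\sigma/\sqrt{1+\sigma^2}$ and $\sigma\le\delta$. Next, take $k=0$ in (2.4) and subtract $\sigma^2\|e^1\|^2=\langle(\sigma^2I-S)e^1,e^1\rangle$ from both sides:

$$\|e^1\|^2\le\langle(\sigma^2I-S)(e^0-e^1),e^1\rangle\le\sigma\beta\|e^1-e^0\|\|e^1\|.$$

Since $\sigma\beta=\lambda/(1-\lambda^2)$, (2.5) gives

$$\|e^k\|\le\lambda^{k-1}\|e^1\|\le\frac{\lambda^k}{1-\lambda^2}\|e^1-e^0\|,\qquad k\ge1.$$

Returning from $e^k$ to $f^k-h$ costs the factor $K(J_s)^{\frac12}$, as before. □

The difference between (2.3) and (2.6) matters most for nearly symmetric problems, for which the parameters (1.3) were designed. As $\delta\to0$, the first bound behaves like $\sqrt{2\delta}$ and the second like $\delta$.

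## 3. Numerical examples.

All the values in this section come from closed formulas.

### 3.1. Dafermos' example

After a permutation of the unknowns, the matrix $J$ of the traffic problem in [3] and [12, Section 3.1] is block diagonal, with blocks

$$\begin{bmatrix}10&5\\2&20\end{bmatrix},\qquad\begin{bmatrix}15&5\\1&25\end{bmatrix},\qquad[\,20\,].$$

For a $2\times2$ block, $\sigma^2$ is the determinant of the skew-symmetric part divided by that of the symmetric part. Hence $\sigma^2=\max\{9/751,\,2/183\}=9/751$, and

$$\rho=\frac{751}{760}\approx0.9881579,\qquad\lambda=\frac3{\sqrt{760}}\approx0.109,$$

in agreement with the values computed in [12]. Moreover $\delta=4/(30-\sqrt{149})\approx0.225$. Thus (2.3) bounds $\lambda$ by about $0.577$, and (2.6) bounds it by about $0.219$.

### 3.2. Extremal test problems

Let $n=2$, $b=0$, $\sigma>0$ and

$$J=\begin{bmatrix}1&-\sigma\\\sigma&1\end{bmatrix}.$$

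Then $J_s=L=I$ and $\delta=\sigma$, so (2.6) is an equality. We use the parameters (1.3) on two sets, for both of which $h=0$.

i) *The plane.* If $\mathscr K=\mathbb R^2$, then $f^{k+1}=\beta^{-2}(\sigma^2I-S)f^k$, and this matrix is $\lambda$ times a rotation. Hence $\|f^k-h\|=\lambda^k\|f^0-h\|$, and the rate $\lambda$ cannot be lowered in general.

ii) *A half-plane.* Let $\mathscr K=\{f\in\mathbb R^2: f_2\ge0\}$ and $f^0=(\sigma\beta^2+\sigma,\,1)^t$, so that $\rho Jf^0=(\sigma,\beta^2)^t$. The point $f^1=(\sigma\beta^2,0)^t$ satisfies (1.2), because

$$\rho Jf^0+f^1-f^0=(0,\sigma^2)^t.$$

Since $\|f^1-f^0\|=\beta$, we have $\|f^1-h\|=\sigma\beta\|f^1-f^0\|$, which is equality in (2.7) for $k=1$. As $\sigma$ varies, $\lambda$ takes every value in $]0,1[$. For none of these values can $1/(1-\lambda^2)$ be replaced in (2.7) by a smaller constant valid for all problems and all $k\ge1$.

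## REFERENCES

[1] G.H.-G. Chen - R.T. Rockafellar, *Convergence Rates in Forward-Backward Splitting,* SIAM J. Optim., 7 (1997), pp. 421-444.

[2] P. Concus - G.H. Golub, *A Generalized Conjugate Gradient Method for Nonsymmetric Systems of Linear Equations,* Lecture Notes in Economics and Mathematical Systems, 134, Springer, Berlin, 1976, pp. 56-65.

[3] S. Dafermos, *Traffic Equilibrium and Variational Inequalities,* Transportation Sci., 14 (1980), pp. 42-54.

[4] F. Facchinei - J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems,* Springer, New York, 2003.

[5] G.J. Gordon, *Galerkin Methods for Complementarity Problems and Variational Inequalities,* arXiv:1306.4753, 2013.

[6] K. Huang - S. Zhang, *A Unifying Framework of Accelerated First-Order Approach to Strongly Monotone Variational Inequalities,* arXiv:2103.15270, 2021.

[7] J.L. Lions - G. Stampacchia, *Variational Inequalities,* Comm. Pure Appl. Math., 20 (1967), pp. 493-519.

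[8] R.S. Palais, *A Simple Proof of the Banach Contraction Principle,* J. Fixed Point Theory Appl., 2 (2007), pp. 221-223.

[9] J.S. Pang - D. Chan, *Iterative Methods for Variational and Complementarity Problems,* Math. Programming, 24 (1982), pp. 284-313.

[10] O. Widlund, *A Lanczos Method for a Class of Nonsymmetric Systems of Linear Equations,* SIAM J. Numer. Anal., 15 (1978), pp. 801-812.

[11] L. Zanni, *On the Convergence Rate of Two Projection Methods for Variational Inequalities in $\mathbb R^n$,* Calcolo, 29 (1992), pp. 193-212.

[12] L. Zanni, *Convergence Properties of a Projection Method for Affine Variational Inequality Problems,* Le Matematiche, 49 (1994), pp. 359-377.
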